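# Strong convergence of a parallel proximal method under geometric conditions on the fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of continuous convex functions is to be minimized over the common fixed point set $X$ of firmly nonexpansive mappings on a Hilbert space. Sakurai, Jimba and Iiduka proved that bounded iterates of their parallel method have a subsequence converging weakly to a solution. We add an anchor and a short overshoot to their iteration. The new method keeps that property. If a solution exists and $X$ has an interior point, its whole sequence converges strongly, with no assumption of boundedness, strict convexity or an error bound. It also converges in certain cases of codimension one, and on every solvable problem in the plane. For bounded $X$ in a separable space, we determine exactly when it converges for all objectives and all mappings describing a translate of $X$. For the remaining sets, no deterministic black-box method with the subsequence property has this guarantee, even in the weak topology.

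**Keywords.** Fixed point; Halpern algorithm; Krasnosel'skiĭ–Mann algorithm; Parallel algorithm; Strong convergence.

**2020 Mathematics Subject Classification.** 47J26, 65K05, 90C25.

## 1. Introduction

The subject of this paper is the minimization of $f=\sum_i f_i$ over $X=\bigcap_i\operatorname{Fix}(T_i)$ in a real Hilbert space, where the $f_i$ are continuous and convex and the $T_i$ are firmly nonexpansive. Following [7, 8], Sakurai, Jimba and Iiduka [15] proposed two parallel proximal methods for it. Their main result [15, Theorem 3.1] assumes bounded iterates and yields a subsequence converging weakly to a solution. It yields convergence of the whole sequence when some $f_i$ is strongly convex, or when the dimension is finite and some $f_i$ is strictly convex.

When there may be several solutions, the whole-sequence results we know for such methods require the constraint residual to grow fast enough away from $X$. They use an error bound or a related summability condition [1, 6, 10], as do the recent accelerated methods [4, 5]. These are conditions on the mappings rather than on $X$. A separate line of work uses normalized steps together with an interior point. It includes Polyak's switching method [13], quasiconvex subgradient methods [9], and finitely convergent feasibility methods [3, 14]. Our overshoot step is borrowed from [3, 14].

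We combine the overshoot and a Halpern anchor with the iteration of [15]. Each user still evaluates one proximity operator and one mapping per iteration. The results are as follows.

- The method has all the properties asserted in [15, Theorem 3.1]. Provided that a solution exists, it also converges strongly if $X$ has interior, or if $X$ has interior relative to a hyperplane on which $f$ does not fall below the optimal value. Neither case needs bounded iterates or an error bound (Theorem 3.1).
- Let $X$ be bounded and the space separable. Convergence for all objectives and all descriptions of translates of $X$ holds exactly when $X$ has interior or, in finite dimension, is a point or a strictly convex body in a hyperplane. No deterministic black-box method with the subsequence property of [15] covers any further such set (Theorem 3.2).
- The iteration had to be changed. Every method with the subsequence property whose iterates depend continuously on the mapping fails to converge for some description of a square in the plane (Proposition 3.1). This includes both algorithms of [15].

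The usefulness of an interior point is classical. What is new, to our knowledge, is the hyperplane case, a single parallel method for all the cases, and the proof that the resulting list of sets is complete.

## 2. Mathematical preliminaries

### 2.1. Notation and definitions

Throughout, $H$ is a real Hilbert space, $B(c,r)$ is a closed ball, and $\rightharpoonup$ denotes weak convergence. We write $P_C$, $N_C$ and $d(\cdot,C)$ for the projection, normal cone and distance associated with a closed convex set $C$. We call $C$ a *flat body* if it lies in a closed hyperplane and has nonempty interior relative to that hyperplane.

A mapping $T\colon H\to H$ is *firmly nonexpansive* if $A:=\mathrm{Id}-T$ satisfies
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2\qquad(x,y\in H).\tag{2.1}$$
In particular, $A$ is monotone and nonexpansive. We use the following standard facts [2].

- If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $Ty=y$ (demiclosedness).
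- For a proper lower semicontinuous convex $g$ and $\gamma>0$, the mapping $\operatorname{Prox}_{\gamma g}$ is firmly nonexpansive with fixed point set $\operatorname{argmin}g$. The point $y=\operatorname{Prox}_{\gamma g}(x)$ is characterized by $x-y\in\gamma\partial g(y)$, and
$$\|y-w\|^2\le\|x-w\|^2-\|x-y\|^2+2\gamma(g(w)-g(y))\qquad(w\in H).\tag{2.2}$$
- The subdifferential of a finite sum of such functions is the sum of their subdifferentials if there is a point at which all are finite and all but at most one are continuous (sum rule).

A function $g$ has the *Kadec–Klee property at $p$* if $y_k\rightharpoonup p$ and $g(y_k)\to g(p)$ imply $y_k\to p$. This is automatic in finite dimension. It also holds for a continuous $\mu$-strongly convex $g$, by weak lower semicontinuity and
$$\tfrac\mu8\|y_k-p\|^2\le\tfrac12\big(g(y_k)+g(p)\big)-g\big(\tfrac12(y_k+p)\big).$$

**Lemma 2.1** ([16, Lemma 2.5]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\chi_n+\rho_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\chi_n\le0$, $\rho_n\ge0$ and $\sum\rho_n<\infty$. Then $s_n\to0$.*

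### 2.2. Main problem

**Problem 2.1** ([15, Problem 2.1]). For $i\in\mathcal I:=\{1,\dots,I\}$, assume that

- (A1) $T_i\colon H\to H$ is firmly nonexpansive, and $X:=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$;
- (A2) $f_i\colon H\to\mathbb R$ is continuous and convex.

Minimize $f:=\sum_if_i$ over $X$.

We write $f^\star:=\inf_Xf$ and denote the solution set by $X^\star$. Define
$$e_i(y):=\frac{y-T_iy}{\|y-T_iy\|}\ \text{ if }T_iy\ne y,\qquad e_i(y):=0\ \text{ otherwise}.$$
By (2.1),
$$\psi_i(y,w):=\langle e_i(y),y-w\rangle\ge\|y-T_iy\|\qquad(y\in H,\ w\in\operatorname{Fix}(T_i)).\tag{2.3}$$

## 3. Proposed parallel algorithm

### 3.1. Anchored algorithm with overshoot

> **Algorithm 1**
>
> **Require:** $x_0,z\in H$; $(\alpha_n),(\gamma_n),(h_n)\subset(0,1)$; $(\beta_n)\subset[0,1)$
>
> For $n=0,1,\dots$, compute for all $i\in\mathcal I$ in parallel
> $$\begin{aligned}y_{n,i}&:=\operatorname{Prox}_{\gamma_nf_i}(x_n),\\ u_{n,i}&:=T_i(y_{n,i})-h_ne_i(y_{n,i}),\\ x_{n,i}&:=\alpha_nz+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)u_{n,i}\big),\end{aligned}$$
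> and set $x_{n+1}:=\frac1I\sum_ix_{n,i}$.

User $i$ needs only its own $f_i$ and $T_i$. Whenever $T_i$ moves $y_{n,i}$, the user continues in the same direction for a further distance $h_n$. Formally, $\alpha_n=h_n=0$ gives [15, Algorithm 1], and $\beta_n=h_n=0$ gives [15, Algorithm 2].

**Assumption 3.1.** We have $\sup_n\beta_n<1$. The sequences $\varepsilon_n:=\alpha_n/\gamma_n$ and $\tau_n:=\sqrt{\gamma_n/h_n}$ are nonincreasing, and
$$\text{(C1) }\sum_n\alpha_n=\infty,\qquad\text{(C2) }\varepsilon_n\to0,\qquad\text{(C3) }\frac{h_n^2}{\alpha_n}\to0,\qquad\text{(C4) }\frac{\tau_n}{\varepsilon_n}\to0.$$

It follows that $\alpha_n,h_n,\tau_n\to0$, that $\gamma_n=\tau_n^2h_n=o(\varepsilon_n)$, and that $\sum\gamma_n=\infty$. An example is
$$\alpha_n=\frac1{n+2},\qquad\gamma_n=\frac{\log(n+2)}{n+2},\qquad h_n=\frac{\log(n+2)}{(n+2)^{2/3}},\qquad\beta_n=\frac12.\tag{3.1}$$

**Theorem 3.1.** *Let $(x_n)$ be generated by Algorithm 1 for Problem 2.1 under Assumption 3.1.*

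*(i) If $(x_n)$ is bounded, then a subsequence converges weakly to a point of $X^\star$.*

*(ii) Suppose that $X^\star\ne\emptyset$, and let $p:=P_{X^\star}(z)$. Then $(x_n)$ converges strongly to $p$ in each of the following cases:*

- *(a) $X$ has nonempty interior.*
- *(b) $X$ is a flat body in a hyperplane $\Pi$, and $\inf_\Pi f=f^\star$.*
- *(c) $\inf_Hf=f^\star$.*
- *(d) $X^\star=\{p\}$, and some $f_i$ has the Kadec–Klee property at $p$.*
- *(e) For some $C>0$ and $\theta\in(0,1]$, we have $d(x,X)\le C\max_i\|x-T_ix\|^\theta$ for all $x$ near $p$, and $\gamma_n^{\theta/2}/\varepsilon_n\to0$.*

Case (d) contains both whole-sequence cases of [15, Theorem 3.1], with boundedness replaced by solvability. Cases (d) and (e) are of a familiar type; compare [12] and [10], respectively. We include them because the single choice (3.1) covers all five cases, for every $\theta$.

**Corollary 3.1.** *Under Assumption 3.1, let $\dim H<\infty$ and $X^\star\ne\emptyset$. Then $x_n\to P_{X^\star}(z)$ if $X$ has interior, is a singleton, or is a flat body whose relative boundary contains no nondegenerate segment. In particular, this holds for every $X$ when $\dim H\le2$.*

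*Proof.* By (a) and (d), we need only treat a flat body with two distinct solutions. Their midpoint is a solution in the relative interior of $X$. It minimizes $f$ on $\Pi$ locally, hence globally, so (b) applies. In dimension at most two, every nonempty closed convex set is of one of the three listed kinds. ∎

#### 3.1.1. Proof of Theorem 3.1

For $\gamma>0$, $x\in H$, $y=(y_i)\in H^I$ and $w\in X$, put
$$\Phi_\gamma(x,y):=\sum_i\Big[f_i(y_i)+\frac{\|x-y_i\|^2+\|y_i-T_iy_i\|^2}{4\gamma}\Big],$$
$$G_\gamma(x,y,w):=\sum_i\Big[f_i(y_i)-f_i(w)+\frac{\|x-y_i\|^2+\langle y_i-T_iy_i,y_i-w\rangle}{4\gamma}\Big].$$
By (2.1), $G_\gamma(x,y,w)\ge\Phi_\gamma(x,y)-f(w)$. Let $\Phi_n$ and $G_n(w)$ be the values at $\gamma_n$, $x_n$ and $(y_{n,i})_i$. By (2.3),
$$\Psi_n(w):=G_n(w)+\tau_n^{-2}\sum_i\psi_i(y_{n,i},w)\ \ge\ G_n(w)\ \ge\ \Phi_n-f(w).\tag{3.2}$$
Finally, let $\lambda_n:=2(1-\alpha_n)(1-\beta_n)/I$. Then $\lambda\le\lambda_n\le2$ for some $\lambda>0$.

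We begin with the estimate for one step.

**Lemma 3.1.** *For all $w\in X$ and all $n$,*
$$\|x_{n+1}-w\|^2\le(1-\alpha_n)\|x_n-w\|^2-\lambda_n\gamma_n\Psi_n(w)+3h_n^2+\alpha_n\min\big\{\|z-w\|^2,\ 2\langle z-w,x_{n+1}-w\rangle\big\}.$$

*Proof.* Write $y=y_{n,i}$, $t=\|y-T_iy\|$ and $\psi=\psi_i(y,w)\ge t$. Then $u_{n,i}=y-(t+h_n)e_i(y)$ and $t\psi=\langle y-T_iy,y-w\rangle$. Since $(t+h_n)^2\le\frac32t^2+3h_n^2\le\frac32t\psi+3h_n^2$,
$$\|u_{n,i}-w\|^2\le\|y-w\|^2-\tfrac12t\psi-2h_n\psi+3h_n^2.$$
Let $v:=\beta_nx_n+(1-\beta_n)\frac1I\sum_iu_{n,i}$. By (2.2) and the convexity of $\|\cdot\|^2$,
$$\|v-w\|^2\le\|x_n-w\|^2-\tfrac2I(1-\beta_n)\gamma_n\Psi_n(w)+3h_n^2.$$
Now $x_{n+1}-w=(1-\alpha_n)(v-w)+\alpha_n(z-w)$. Convexity gives the bound with the first term of the minimum. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives the bound with the second. ∎

**Lemma 3.2.**

*(i) For each $M>0$ there is $M'$ such that $\gamma\le1$, $\|x\|\le M$ and $\Phi_\gamma(x,y)\le M$ imply $\|x-y_i\|^2+\|y_i-T_iy_i\|^2\le M'\gamma$ for all $i$.*

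*(ii) If $\bar\gamma_k\to0$, $\bar x_k\rightharpoonup\bar x$ and $\limsup\Phi_{\bar\gamma_k}(\bar x_k,\bar y_k)\le f^\star$, then $\bar x\in X^\star$. If, moreover, some $f_i$ has the Kadec–Klee property at $\bar x$, then $\bar x_k\to\bar x$.*

*(iii) Let $w\in X$, $\sigma\in(0,1]$, $\bar x=w+\sigma(x-w)$ and $\bar y_i=w+\sigma(y_i-w)$. Then $G_\gamma(\bar x,\bar y,w)\le\sigma G_\gamma(x,y,w)$.*

*Proof.* (i) For $a_i\in\partial f_i(0)$, Young's inequality gives
$$f_i(y_i)\ge f_i(0)-M\|a_i\|-2\|a_i\|^2-\frac{\|x-y_i\|^2}{8\gamma}.$$
Insert this into $\Phi_\gamma(x,y)\le M$.

(ii) By (i), $\bar y_{k,i}-\bar x_k\to0$ and $\bar y_{k,i}-T_i\bar y_{k,i}\to0$. Demiclosedness gives $\bar x\in X$. We have $\liminf_kf_i(\bar y_{k,i})\ge f_i(\bar x)$ for each $i$, while
$$\limsup_k\sum_if_i(\bar y_{k,i})\le f^\star\le f(\bar x).$$
Hence $f(\bar x)=f^\star$ and $f_i(\bar y_{k,i})\to f_i(\bar x)$ for each $i$. Both claims follow.

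(iii) The function values and squared distances are handled by convexity. For $A=\mathrm{Id}-T_i$, monotonicity gives
$$\langle A\bar y_i,\bar y_i-w\rangle=\sigma\langle A\bar y_i,y_i-w\rangle\le\sigma\langle Ay_i,y_i-w\rangle.\qquad∎$$

**Lemma 3.3.** *Theorem 3.1(i) holds.*

*Proof.* Suppose that $\liminf\Phi_n>f^\star$. By (3.2), there are $w\in X$ and $\mu>0$ with $\Psi_n(w)\ge\mu$ for all large $n$. Since $\alpha_n+h_n^2=o(\gamma_n)$, Lemma 3.1 gives
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\tfrac12\lambda\mu\gamma_n$$
for large $n$. This contradicts $\sum\gamma_n=\infty$. Thus $\liminf\Phi_n\le f^\star$. Apply Lemma 3.2(ii) to a weakly convergent subsequence along which this lower limit is attained. ∎

From now on, $X^\star\ne\emptyset$, $p=P_{X^\star}(z)$ and $D_n:=\|x_n-p\|$. The next growth estimate replaces the boundedness assumption.

**Lemma 3.4.** *There is $M>0$ such that*
$$D_{n+1}^2\le(1-\alpha_n)D_n^2+M\gamma_n(1+D_n).\tag{3.3}$$
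*Moreover, $\|y_{n,i}-p\|=O(1/\varepsilon_n)$.*

*Proof.* Take $a_i\in\partial f_i(p)$ and put $L:=\sum_i\|a_i\|$. Since $p=\operatorname{Prox}_{\gamma_nf_i}(p+\gamma_na_i)$, we have $\|y_{n,i}-p\|\le D_n+L$. Hence
$$\Psi_n(p)\ge\sum_i\langle a_i,y_{n,i}-p\rangle\ge-L(D_n+L),$$
and Lemma 3.1 gives (3.3). Using $\gamma_n=\alpha_n/\varepsilon_n$ and Young's inequality, we find $M'\ge\varepsilon_0^2D_0^2$ with
$$D_{n+1}^2\le\Big(1-\frac{\alpha_n}2\Big)D_n^2+\frac{\alpha_n}2\,\frac{M'}{\varepsilon_n^2}.$$
As $(\varepsilon_n)$ is nonincreasing, induction gives $D_n^2\le M'/\varepsilon_n^2$. ∎

**Lemma 3.5.** *In case (d), $x_n\to p$.*

*Proof.* Fix $\delta>0$. We claim that there is $\mu>0$ such that $G_n(p)\ge\mu$ for all large $n$ with $D_n\ge\delta$. Otherwise, $D_n\ge\delta$ and $\limsup G_n(p)\le0$ along a subsequence. Lemma 3.2(iii) with $\sigma=\delta/D_n$ then gives points with $\|\bar x_n-p\|=\delta$ and $\limsup\Phi_{\gamma_n}(\bar x_n,\bar y_n)\le f^\star$. By Lemma 3.2(ii), a subsequence of $(\bar x_n)$ converges strongly to $p$, which is impossible.

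For large $n$, Lemma 3.1 therefore gives $D_{n+1}^2\le D_n^2-\frac12\lambda\mu\gamma_n$ if $D_n\ge\delta$, while (3.3) gives $D_{n+1}\le2\delta$ if $D_n<\delta$. Since $\sum\gamma_n=\infty$, the second alternative occurs at some large index. From then on, $D_n\le2\delta$. ∎

The following lemma takes the place of an error bound. It involves only the direction of $y-T_iy$, and not its length.

**Lemma 3.6.** *In cases (a), (b) and (c), there are $c\in X$, $\kappa\ge0$, $a_i\in\partial f_i(p)$ and $b_i\in H$ such that $\sum_i(a_i+b_i)=0$ and*
$$\langle b_i,y-p\rangle\le\kappa(1+\|y-p\|)\,\psi_i(y,c)\qquad(y\in H,\ i\in\mathcal I).\tag{3.4}$$

*Proof.* (a) Let $B(c,r)\subset X$ with $r>0$. The sum rule gives $a_i\in\partial f_i(p)$ and $b_i\in N_{\operatorname{Fix}(T_i)}(p)$ with total sum zero. If $T_iy=y$, the left side of (3.4) is nonpositive. Otherwise,
$$\psi_i(y,c)=\psi_i(y,c+re_i(y))+r\ge r.$$
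So we may take $\kappa=\max_i\|b_i\|/r$.

(b) Choose $c\in\Pi$ and $r>0$ with $B(c,r)\cap\Pi\subset X$. Since $p$ minimizes $f$ on $\Pi$, there are $a_i\in\partial f_i(p)$, $\mu\ge0$ and a unit normal $\nu$ of $\Pi$ with $\sum_ia_i=-\mu\nu$.

Some index $j$ satisfies $\operatorname{Fix}(T_j)\subset\{y:\langle\nu,y-p\rangle\le0\}$. Indeed, a convex set containing $B(c,r)\cap\Pi$ and a point strictly above $\Pi$ contains $c+t\nu$ for all small $t>0$. If every $\operatorname{Fix}(T_i)$ did so, then $X$ would not lie in $\Pi$. Put $b_j:=\mu\nu$ and $b_i:=0$ for $i\ne j$.

It remains to treat $i=j$ and $\eta:=\langle\nu,y-p\rangle=\langle\nu,y-c\rangle>0$. Then $e_j(y)$ is a unit vector, which we write as $e'+\zeta\nu$ with $e'\perp\nu$. Let $\psi:=\psi_j(y,c)$. Applying (2.3) to the points of $B(c,r)\cap\Pi$ gives $\psi\ge r\|e'\|$. From $\psi=\langle e',y-c\rangle+\zeta\eta$ we get $|\zeta|\eta\le\psi+\|e'\|\|y-c\|$. Since $1\le|\zeta|+\|e'\|$ and $\eta\le\|y-c\|$,
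$$\eta\le\psi+2\|e'\|\|y-c\|\le\Big(1+\frac{2\|y-c\|}r\Big)\psi.$$
This proves (3.4) for a suitable $\kappa$.

(c) Here $0\in\sum_i\partial f_i(p)$, so take $b_i=0$ and $c=p$. ∎

The right side of (3.4) involves $c$ rather than $p$. We therefore compare the iterates with a point that slides from $c$ to $p$.

**Lemma 3.7.** *In cases (a), (b), (c) and (e), there are $w_n\in X$ and $\delta_n\ge0$, defined for large $n$, such that $w_n\to p$, $\sum\|w_{n+1}-w_n\|<\infty$, $\delta_n\to0$ and*
$$\Psi_n(w_n)\ge-\delta_n\varepsilon_n(1+\|x_n-w_n\|).\tag{3.5}$$

*Proof.* In cases (a)–(c), use the data of Lemma 3.6 and put $w_n:=(1-\tau_n)p+\tau_nc$ once $\tau_n\le1$. The increments are summable because $\tau_n\downarrow0$. We have
$$f(w_n)\le f^\star+\tau_n(f(c)-f^\star),\qquad\psi_i(y,w_n)\ge\tau_n\psi_i(y,c).$$
Since $\sum_i(a_i+b_i)=0$,
$$\sum_if_i(y_{n,i})-f^\star\ge\sum_i\langle a_i,y_{n,i}-p\rangle=\sum_i\langle a_i+b_i,y_{n,i}-x_n\rangle-\sum_i\langle b_i,y_{n,i}-p\rangle.$$
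Young's inequality and (3.4) now give
$$\Psi_n(w_n)\ge-\tau_n(f(c)-f^\star)-\gamma_n\sum_i\|a_i+b_i\|^2+\sum_i\Big[\frac1{\tau_n}-\kappa(1+\|y_{n,i}-p\|)\Big]\psi_i(y_{n,i},c).$$
The brackets are eventually nonnegative by Lemma 3.4 and (C4). As $\tau_n+\gamma_n=o(\varepsilon_n)$, we obtain (3.5).

In case (e), put $w_n:=p$, and let the error bound hold on $B(p,r)$ with $0<r\le1$. Choose $a_i\in\partial f_i(p)$ such that $a:=\sum_ia_i\in-N_X(p)$. Only indices with $G_n(p)<0$ need attention.

For these, apply Lemma 3.2(iii) with $\sigma=r/(1+D_n)$. The resulting pair satisfies $\bar x\in B(p,r)$ and $\Phi_{\gamma_n}(\bar x,\bar y)\le f^\star$. By Lemma 3.2(i),
$$\|\bar x-T_i\bar x\|\le\|\bar x-\bar y_i\|+\|\bar y_i-T_i\bar y_i\|=O(\sqrt{\gamma_n}).$$
Consequently,
$$\sigma G_n(p)\ge G_{\gamma_n}(\bar x,\bar y,p)\ge\sum_i\langle a_i,\bar y_i-\bar x\rangle-\|a\|\,d(\bar x,X)\ge-O(\gamma_n^{\theta/2}),$$
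with constants independent of $n$. This gives (3.5). ∎

**Lemma 3.8.** *In cases (a), (b), (c) and (e), $x_n\to p$.*

*Proof.* Put $d_n:=\|x_n-w_n\|$. By Lemma 3.1, (3.5) and (C3), there is $M>0$ such that, for large $n$,
$$\|x_{n+1}-w_n\|^2\le\Big(1-\frac{\alpha_n}2\Big)d_n^2+\frac{\alpha_n}2M^2.$$
Hence $d_{n+1}\le\max\{d_n,M\}+\|w_{n+1}-w_n\|$, and $(x_n)$ is bounded. Using the second term of the minimum in Lemma 3.1, we obtain a constant $M'$ with
$$d_{n+1}^2\le(1-\alpha_n)d_n^2+\alpha_n\chi_n+M'\|w_{n+1}-w_n\|,$$
where
$$\chi_n:=2\langle z-w_n,x_{n+1}-w_n\rangle-\frac{\lambda_n\Psi_n(w_n)}{\varepsilon_n}+\frac{3h_n^2}{\alpha_n}.$$

Suppose that $\chi_n\ge\mu>0$ along a subsequence. Along it, $\Psi_n(w_n)\le O(\varepsilon_n)$, so (3.2) gives $\limsup\Phi_n\le\lim f(w_n)=f^\star$. By Lemma 3.2(ii), we may assume that $x_n\rightharpoonup\bar x\in X^\star$ along this subsequence. By Lemma 3.2(i) and $\alpha_n,h_n\to0$, we also have $x_{n+1}-x_n\to0$ along it. Then (3.5) and (C3) give
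$$\mu\le2\langle z-p,\bar x-p\rangle\le0,$$
a contradiction. Thus $\limsup\chi_n\le0$, and Lemma 2.1 gives $d_n\to0$. ∎

Lemmas 3.3, 3.5 and 3.8 prove Theorem 3.1.

### 3.2. Sharpness of the geometric conditions

For lower bounds it suffices to take $I=1$. A *method* is a deterministic rule that, in round $n\ge1$, queries $T$ at a point $\xi_n$ and then outputs a point $x_n$. The query is a function of the earlier answers, and the output is a function of the first $n$ answers. The rule may use complete knowledge of $f$.

We call a method *admissible for $f$* if it has the subsequence property of [15, Theorem 3.1]. That is, for every firmly nonexpansive $T$ with a fixed point, if $(x_n)$ is bounded, then a subsequence converges weakly to a minimizer of $f$ on $\operatorname{Fix}(T)$. Algorithm 1 and the two algorithms of [15] are admissible under their respective parameter assumptions.

We first show why a discontinuous step such as the overshoot is needed.

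**Proposition 3.1.** *Let $H=\mathbb R^2$, let $X=[-1,1]\times[0,2]$, and let $f$ be the second coordinate. Consider an admissible method for which each $x_n$ depends continuously on $T$ with respect to uniform convergence on bounded sets. Then $(x_n)$ fails to converge for some firmly nonexpansive $T$ with $\operatorname{Fix}(T)=X$.*

*Proof.* For $m\ge1$, let $q_m:=((-1)^m/2,-4^{-m})$ and $X_m:=\operatorname{conv}(X\cup\{q_m\})$. These sets decrease to $X$, and $q_m$ is the only minimizer of $f$ on $X_m$. For weights $0<\eta_j\le2^{-j}$, put
$$S_m:=\mathrm{Id}-\sum_{j\le m}\eta_j(\mathrm{Id}-P_{X_j}),\qquad T:=\mathrm{Id}-\sum_{j\ge1}\eta_j(\mathrm{Id}-P_{X_j}).$$
These mappings are convex combinations of the identity and projections, so they are firmly nonexpansive. Since $0\in X_j$, we have $\langle x-P_{X_j}x,x\rangle\ge\|x-P_{X_j}x\|^2$. It follows that $\operatorname{Fix}(S_m)=X_m$, $\operatorname{Fix}(T)=X$, and $\|Tx-S_mx\|\le\|x\|\sum_{j>m}\eta_j$.

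Choose the weights inductively. Given $S_m$, admissibility provides $n_m>n_{m-1}$ such that the output $x_{n_m}$ for $S_m$ lies in the open set
$$U_m:=\{x:\|x\|>m\ \text{ or }\ \|x-q_m\|<1/4\}.$$
By continuity, there is $\delta_m>0$ such that the same holds for $T$ whenever $\sum_{j>m}\eta_j\le\delta_m$. Take $\eta_j:=2^{-j}\min\{1,\delta_1,\dots,\delta_{j-1}\}$. Then the outputs for $T$ satisfy $x_{n_m}\in U_m$ for all $m$, which excludes convergence. ∎

Both algorithms of [15] have this continuity property, by induction on $n$. The next theorem makes no continuity assumption.

**Theorem 3.2.** *Let $H$ be separable, and let $X\subset H$ be nonempty, bounded, closed and convex.*

*(i) Let $f=\langle a,\cdot\rangle$ with $a\ne0$. Suppose that (a) and (b) fail, and that either $\dim H=\infty$ or $f$ has more than one minimizer on $X$. Then, for every method admissible for $f$, there are $s\in H$ and a firmly nonexpansive $T$ with $\operatorname{Fix}(T)=X+s$ for which $(x_n)$ does not converge weakly.*

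*(ii) The following are equivalent.*

1. *Either $X$ has nonempty interior, or $\dim H<\infty$ and $X$ is a singleton or a flat body whose relative boundary contains no nondegenerate segment.*
2. *Under Assumption 3.1, Algorithm 1 converges strongly to a solution of every instance of Problem 2.1 whose feasible set is a translate of $X$.*
3. *For every continuous linear $f$, some method admissible for $f$ converges weakly for every firmly nonexpansive $T$ whose fixed point set is a translate of $X$.*

If a nonzero linear objective is not covered by (i), then (a), (b) or (d) holds on every translate of $X$. For linear objectives, the classification is therefore exact for each pair $(X,f)$.

#### 3.2.1. Proof of Theorem 3.2

We use a resisting oracle in the manner of Nemirovsky and Yudin [11]. A related obstruction for a fixed number of steps in simple bilevel optimization appears in [17].

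**Lemma 3.9.** *Suppose that nonempty closed convex sets $Z_1\supset Z_2\supset\cdots$ are chosen successively, with $Z_n$ chosen after the query $\xi_n$ and $\xi_n\notin Z_n$. There is a rule for giving answers $\zeta_n$, depending only on $(\xi_j,Z_j)_{j\le n}$, with the following property. If $Z:=\bigcap_nZ_n\ne\emptyset$, then some firmly nonexpansive $T$ satisfies $\operatorname{Fix}(T)=Z$ and $T\xi_n=\zeta_n$ for all $n$.*

*Proof.* Put $g_0:=0$ and
$$\eta_n:=\min\Big\{1,\ \min_{j<n}\frac{g_{n-1}(\zeta_j)}{1+d(\zeta_j,Z_n)^2}\Big\},\qquad g_n:=\max\{g_{n-1},\eta_nd(\cdot,Z_n)^2\},\qquad\zeta_n:=\operatorname{Prox}_{g_n}(\xi_n),$$
where $\eta_1=1$. Then $\eta_nd(\cdot,Z_n)^2\le g_n\le d(\cdot,Z_n)^2$, and $g_n(\zeta_j)=g_j(\zeta_j)$ for $j\le n$.

If $\zeta_n\in Z_n$, then $0\le g_n\le\|\cdot-\zeta_n\|^2$. This forces $\partial g_n(\zeta_n)=\{0\}$, and hence $\xi_n=\zeta_n\in Z_n$, which is excluded. By induction, $\eta_n>0$ and $g_n(\zeta_n)>0$ for all $n$.

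The function $g:=\sup_ng_n\le d(\cdot,Z)^2$ is convex and lower semicontinuous, and it vanishes exactly on $Z$. Since $g\ge g_n$ with equality at $\zeta_n$, we have $\operatorname{Prox}_g(\xi_n)=\zeta_n$. Take $T:=\operatorname{Prox}_g$. ∎

The next lemma explains the special role of codimension one.

**Lemma 3.10.** *Let $X$ be nonempty, bounded, closed and convex, with empty interior. If $\operatorname{conv}(X\cup\{q\})$ has interior for some $q$, then $X$ is a flat body.*

*Proof.* Translate so that $0\in X$. Then $q\ne0$ and $\operatorname{conv}(X\cup\{q\})\subset X+[0,1]q$. Hence the projection of $X$ onto $q^\perp$ has nonempty interior $U$ in $q^\perp$. For $v\in q^\perp$, put
$$\varphi_-(v):=\inf\{t:v+tq\in X\},\qquad\varphi_+(v):=\sup\{t:v+tq\in X\}.$$
The functions $\varphi_-$ and $-\varphi_+$ are proper, convex and lower semicontinuous. They are finite on $U$, and therefore continuous there.

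Strict inequality $\varphi_-<\varphi_+$ at a point of $U$ would give an interior point of $X$. So both functions agree on $U$ with one continuous affine function. Thus $X$ contains a nonempty relatively open subset of a closed hyperplane. A point of $X$ outside this hyperplane would again give an interior point. ∎

*Proof of Theorem 3.2(i).* Choose a unit vector $d$ with $\langle a,d\rangle>0$. If $X$ is a flat body in $\Pi$, choose $d$ parallel to $\Pi$; this is possible because (b) fails. Let $(\omega_j)$ be dense in the unit sphere, and write $\sigma_C(\omega):=\sup_{x\in C}\langle\omega,x\rangle$.

We construct finite intersections $Z_n$ of closed half-spaces and nested balls $B_n=B(s_n,r_n)$ with $r_n>0$. We start with $Z_0=H$ and $B_0=B(0,1)$, and we answer all queries by Lemma 3.9.

*Step 1: a round with a set $C$.* Let $C\supset X$ be bounded, closed and convex, with empty interior and $C+B_{n-1}\subset Z_{n-1}$. Given $\xi_n$, the closed set $\xi_n-C$ has empty interior. So there is a ball $B_n\subset B_{n-1}$ with $r_n\le r_{n-1}/2$ and $\xi_n\notin C+B_n$.

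Define $Z_n$ by intersecting $Z_{n-1}$ with a half-space that contains $C+B_n$ and misses $\xi_n$, and with the half-spaces
$$\langle\omega_j,x-s_n\rangle\le\sigma_C(\omega_j)+r_n\qquad(j\le n).\tag{3.6}$$
Then $C+B_n\subset Z_n$. If the same $C$ is used in all later rounds, then $s_n$ tends to some $s'$. By (3.6) and the continuity of $\sigma_C$, we then have $\bigcap_nZ_n=C+s'$.

*Step 2: the set used in phase $m$.* Phase $m\ge1$ begins after round $k:=n_{m-1}$, where $n_0=0$. At that time, $X+B_k\subset Z_k$. Put
$$q_m:=p_m-\tfrac12r_kd+v_m,\qquad C_m:=\operatorname{conv}(X\cup\{q_m\}),$$
with $p_m$ and $v_m$ chosen as follows.

- If $\dim H<\infty$, let $v_m=0$, and let $p_m$ alternate between two distinct minimizers of $f$ on $X$.
- If $\dim H=\infty$, let $p_m$ be any minimizer. Choose $v_m$ orthogonal to $a$ and to the normals of all half-spaces used so far. If $X$ is a flat body, choose it parallel to $\Pi$ as well. Scale it so that $\|q_m\|\ge m+2$.

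The set $C_m$ is bounded and closed, and $q_m$ is the only minimizer of $f$ on it. It has empty interior: if $X$ is a flat body, then $C_m\subset\Pi$, and otherwise Lemma 3.10 applies. Since $Z_k+v_m=Z_k$, we have $C_m+B(s_k,r_k/2)\subset Z_k$. So we can continue with rounds for $C_m$, starting from this smaller ball.

*Step 3: the end of phase $m$.* Consider an infinite continuation with $C_m$. By Step 1 and Lemma 3.9, it is a run of the method on a mapping with fixed point set $C_m+s'_m$, where $s'_m\in B_k$. The only solution of that instance is $q_m+s'_m$.

By admissibility, this run is unbounded or has a subsequence converging weakly to $q_m+s'_m$. In infinite dimension, $\|q_m+s'_m\|\ge m+1$, so there is $n_m>k$ with $\|x_{n_m}\|\ge m$. In finite dimension, there is $n_m>k$ with
$$\|x_{n_m}\|\ge m\quad\text{or}\quad\|x_{n_m}-q_m-s'_m\|\le1/m.\tag{3.7}$$
Follow the continuation through round $n_m$, and then start phase $m+1$.

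*Step 4: the limiting instance.* Let $s:=\lim s_n$. Since $s\in B_n$ for all $n$, we have $X+s\subset\bigcap_nZ_n$. For fixed $j$ and large $m$, we have $v_m\perp\omega_j$, so $\sigma_{C_m}(\omega_j)\to\sigma_X(\omega_j)$. Passing to the limit in (3.6) gives $\bigcap_nZ_n=X+s$.

By Lemma 3.9, the whole construction is a run on a firmly nonexpansive $T$ with $\operatorname{Fix}(T)=X+s$. In infinite dimension, this run is unbounded. In finite dimension, $q_m+s'_m-(p_m+s)\to0$, so (3.7) shows that the run is unbounded or has two distinct cluster points. In either case, it does not converge weakly. ∎

*Proof of Theorem 3.2(ii).* Since $X$ is weakly compact, every instance in statement 2 has a solution. Theorem 3.1(ii)(a) and Corollary 3.1 give $1\Rightarrow2$, and Theorem 3.1(i) gives $2\Rightarrow3$.

Suppose that statement 1 fails, so that $X$ has empty interior. We choose $a\ne0$ to which part (i) applies.

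- Let $\dim H=\infty$. If $X$ is a flat body, take $a$ parallel to its hyperplane. Otherwise, take any $a\ne0$.
- Let $\dim H<\infty$, and let $X$ have codimension at least two. Take $a$ orthogonal to $X-X$. Every point of $X$ is then a minimizer, and $X$ is not a singleton.
- Let $\dim H<\infty$, and let $X$ be a flat body in $\Pi$ with a nondegenerate segment in its relative boundary. Take for $a$ an inward supporting normal at the midpoint of the segment, parallel to $\Pi$. The whole segment then consists of minimizers, and (b) fails.

In each case, statement 3 fails. ∎

## 4. Conclusion

Adding an anchor and an overshoot to the parallel method of [15] preserves the conclusions of its main theorem. On solvable problems, it also gives strong convergence for every continuous convex objective when the feasible set has interior. For bounded sets in separable spaces, taken up to translation, the method converges for all objectives and all mappings exactly when some admissible deterministic method can.

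The overshoot relies on the exact direction of $y-T_iy$, and Proposition 3.1 shows that some discontinuous dependence on the mappings is unavoidable. Outside cases (a)–(e), we claim only the subsequence property. Randomized methods and necessary conditions for unbounded feasible sets are not treated.

## References

[1] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010), 1315–1344.

[2] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[3] H. H. Bauschke, C. Wang, X. Wang, J. Xu, On the finite convergence of a projected cutter method, J. Optim. Theory Appl. 165 (2015), 901–916.

[4] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

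[5] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

[6] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005), 555–572.

[7] H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, Math. Program. 159 (2016), 509–538.

[8] H. Iiduka, Proximal point algorithms for nonsmooth convex optimization with fixed point constraints, European J. Oper. Res. 253 (2016), 503–513.

[9] K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001), 1–25.

[10] G. Marino, H.-K. Xu, Explicit hierarchical fixed point approach to variational inequalities, J. Optim. Theory Appl. 149 (2011), 61–78.

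[11] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] N. Ogura, I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, Numer. Funct. Anal. Optim. 23 (2002), 113–137.

[13] B. T. Polyak, A general method of solving extremum problems, Soviet Math. Dokl. 8 (1967), 593–597.

[14] B. T. Polyak, Random algorithms for solving convex inequalities, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 409–422.

[15] K. Sakurai, T. Jimba, H. Iiduka, Iterative methods for parallel convex optimization with fixed point constraints, J. Nonlinear Var. Anal. 3 (2019), 115–126.

[16] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[17] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
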